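\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zspace}{\mathsf{Z}}

\title{A Short Proof of the Sharp Stationary Gaussian Approximation\\ for Constant-Stepsize SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seo proved that the rescaled invariant law of SGD with stepsize $\alpha$, a smooth strongly convex objective, and bounded uniformly ergodic Markov noise lies within $O(\sqrt\alpha)$ of a Gaussian law in 1-Wasserstein distance. We give a short, elementary proof of this theorem under the same assumptions. We compose a Lipschitz test function with the backward iterates and follow the Gaussian averages of its value, gradient, and Hessian. Taylor's formula gives a pathwise recursion for these three quantities, and one covariance inequality sums it. The argument needs no blocks, Poisson equations, martingales, or coupling of the noise chains, and it also covers bounded strongly mixing noise. An appendix gives a short derivation of Seo's matching lower bound.
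\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) with a fixed stepsize $\alpha$ keeps fluctuating around the minimizer $x_\star$ of a strongly convex objective $f:\R^d\to\R$. We study these fluctuations for the recursion
\begin{equation}
X_{k+1}=X_k-\alpha\nabla f(X_k)+\alpha\xi(Z_k),
\qquad
Z_{k+1}\mid(X_j,Z_j)_{j\le k}\sim P(Z_k,\cdot),
\label{eq:sgd}
\end{equation}
where the Markov kernel $P$ has invariant law $\pi$ and the noise $\xi$ has mean zero under $\pi$.

In equilibrium the fluctuations have size $\sqrt\alpha$ and are asymptotically Gaussian \cite{Pflug,CMM}. To describe the limit, let $H=\nabla^2f(x_\star)$ and, for a stationary chain, put
\begin{equation}
\Gamma_\ell=\E[\xi(Z_0)\xi(Z_\ell)^\top],
\qquad
\Sigma_M=\Gamma_0+\sum_{\ell\ge1}(\Gamma_\ell+\Gamma_\ell^\top).
\label{eq:long-run}
\end{equation}
The limiting law is $\gamma=\cN(0,\Sigma)$, with $\Sigma$ determined by
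\begin{equation}
H\Sigma+\Sigma H=\Sigma_M.
\label{eq:lyapunov}
\end{equation}

\paragraph{Main contribution.}
Wang et al.\ \cite{Wang} bounded the $W_1$ distance to $\gamma$ by $O(\sqrt\alpha\log(1/\alpha))$. Seo \cite{Seo} removed the logarithm (Theorem~\ref{thm:main}) and showed that the resulting rate is optimal (Theorem~\ref{thm:lower}). Our contribution is a simpler proof of Theorem~\ref{thm:main}. It is given in full in Sections~\ref{sec:tools} and~\ref{sec:proof} and quotes no normal approximation result.

\paragraph{Proof architecture.}
Freeze the noise path and fix a $1$-Lipschitz function $h$. Let $h_k(y)$ be the value of $h$ at the scaled iterate at time $0$, when the recursion starts from $y$ at time $-k$. Write $u_k,v_k,w_k$ for the $\gamma$-averages of $h_k,\nabla h_k,\nabla^2h_k$, with the derivatives moved onto the Gaussian density. Then $u_0=\int h\dd\gamma$, and $u_k$ converges to the value of $h$ at the stationary iterate. To leading order, the increments of $u_k$ are determined by $v_k$, $w_k$, and the noise, the increments of $v_k$ are determined by $w_k$ and the noise, and $w_k$ is constant. We substitute these three statements into one another and take expectations. The main terms cancel by \eqref{eq:long-run}, and the remainders are bounded by geometric series.

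\paragraph{Related work.}
Besides \cite{Seo}, the closest result is that of Zhang and Xie \cite{ZXsteady}, who obtain the rate $\sqrt\alpha$ in $W_2$ for contractive stochastic approximation with multiplicative Markov noise. Appendix~\ref{app:comparison} compares the proofs.

Several of our ingredients come from earlier work. Backward iteration is classical \cite{DF}, and it is used to construct the stationary iterate in \cite{Wang,Seo}. Smoothing the test function by a Gaussian initial condition is an idea of the proof in \cite{Seo}. For independent noise, Zhai \cite{Zhai} and Cheng, Bartlett, and Jordan \cite{CBJ} estimate the error of one step started from the target law and then add up these errors. Propagating the test function by the discrete dynamics, rather than by the limiting diffusion, is the viewpoint of Braverman's prelimit approach \cite{Braverman}. Repeated telescoping, with covariances cut at the largest time gap, is familiar from the Lindeberg method for dependent sums \cite{Rio,Pene,DR}. What we add is the pathwise recursion for $(u_k,v_k,w_k)$, which makes the one-step argument work for dependent noise and nonlinear drift together.

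\section{Problem setup and main results}
\label{sec:setup}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. The 1-Wasserstein distance is
\[
W_1(\mu,\nu)=\sup_{\Lip(h)\le1}\left|\int h\dd\mu-\int h\dd\nu\right|.
\]
The assumptions are those of \cite{Seo}.

\paragraph{Objective assumptions.}
The function $f$ is $C^2$ and, for some $0<m\le L$ and $M\ge0$,
\begin{equation}
mI\preceq\nabla^2f(x)\preceq LI,
\qquad
\norm{\nabla^2f(x)-\nabla^2f(y)}_{\op}\le M\norm{x-y},
\qquad x,y\in\R^d.
\label{eq:f-ass}
\end{equation}

\paragraph{Markovian noise assumptions.}
The state space $\Zspace$ is Polish. For some $C_Z<\infty$ and $\rho\in(0,1)$,
\begin{equation}
|P^k(z,B)-\pi(B)|\le C_Z\rho^k
\qquad\text{for all $k\ge0$, $z\in\Zspace$, and Borel sets $B$}.
\label{eq:ergodic}
\end{equation}
The map $\xi:\Zspace\to\R^d$ is measurable, and
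\begin{equation}
\int\xi\dd\pi=0,
\qquad
\sup_z\norm{\xi(z)}\le b<\infty,
\qquad
\Sigma_M\succ0.
\label{eq:xi-ass}
\end{equation}
The series \eqref{eq:long-run} converges absolutely, since Lemma~\ref{lem:cov} below bounds each entry of $\Gamma_\ell$ by $2C_Zb^2\rho^\ell$. The solution of \eqref{eq:lyapunov} is $\Sigma=\int_0^\infty e^{-tH}\Sigma_Me^{-tH}\dd t$, so
\begin{equation}
\frac{\lambda_{\min}(\Sigma_M)}{2L}\,I\preceq\Sigma\preceq\frac{\lambda_{\max}(\Sigma_M)}{2m}\,I.
\label{eq:Sigma-bounds}
\end{equation}
Throughout, $C$ denotes a positive deterministic constant that depends only on $d,m,L,M,b,C_Z,\rho$, and $\Sigma_M$, and whose value may vary. The symbol $O(a)$ stands for a quantity of norm at most $Ca$.

\begin{theorem}[Sharp stationary Gaussian approximation \cite{Seo}]
\label{thm:main}
Assume \eqref{eq:f-ass}--\eqref{eq:xi-ass}, and let $0<\alpha\le\alpha_\star:=\min\{1,1/(2L)\}$. Then the chain \eqref{eq:sgd} has exactly one invariant probability measure $\Pi_\alpha$, and the $Z$-marginal of $\Pi_\alpha$ is $\pi$. For $(X_\alpha,Z_\alpha)\sim\Pi_\alpha$,
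\begin{equation}
W_1\!\left(\Law\!\left(\frac{X_\alpha-x_\star}{\sqrt\alpha}\right),\cN(0,\Sigma)\right)\le C\sqrt\alpha.
\label{eq:main}
\end{equation}
Equivalently, by scaling, $W_1(\Law(X_\alpha),\cN(x_\star,\alpha\Sigma))\le C\alpha$.
\end{theorem}

\begin{theorem}[Optimality of the rate \cite{Seo}]
\label{thm:lower}
Let $d=1$ and $f(x)=x^2/2$. For independent uniform signs $\eta_k$, let $Z_k=(\eta_{k-1},\eta_k)$ and $\xi(Z_k)=\eta_k(3-\eta_{k-1})/2$. These noise variables are symmetric and uncorrelated, \eqref{eq:f-ass}--\eqref{eq:xi-ass} hold with $\Sigma=5/4$, and
\[
\E\sin(X_\alpha/\sqrt\alpha)=\tfrac38e^{-5/8}\sqrt\alpha+O(\alpha).
\]
Hence the left side of \eqref{eq:main} is at least $\frac3{16}e^{-5/8}\sqrt\alpha$ for all small $\alpha$.
\end{theorem}

Theorem~\ref{thm:lower} plays no role in the upper bound. Appendix~\ref{app:lower} proves it in a few lines with the help of Theorem~\ref{thm:main}.

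\section{Backward iteration and one-step expansion}
\label{sec:tools}
Fix $0<\alpha\le\alpha_\star$ and set $r=1-m\alpha$, so that $\sum_{k\ge0}r^k=1/(m\alpha)$. The scaled iterate $Y_k=(X_k-x_\star)/\sqrt\alpha$ satisfies $Y_{k+1}=F_{\xi(Z_k)}(Y_k)$, where
\[
F_s(y)=y-\sqrt\alpha\,\nabla f(x_\star+\sqrt\alpha\,y)+\sqrt\alpha\,s.
\]
The Jacobian of $F_s$ is symmetric with spectrum in $[0,r]$, so $\Lip(F_s)\le r$. Since $\nabla f(x_\star)=0$, the two conditions in \eqref{eq:f-ass} give, respectively,
\begin{align}
\norm{F_s(y)-y-\sqrt\alpha\,s}&\le L\alpha\norm{y},
\label{eq:F-shift}\\
\norm{F_s(y)-(I-\alpha H)y-\sqrt\alpha\,s}&\le\tfrac M2\alpha^{3/2}\norm{y}^2.
\label{eq:F-affine}
\end{align}

From now on, $(Z_k)_{k\in\mathbb Z}$ is a two-sided stationary $P$-chain. We list the past noise in reverse order and compose the updates accordingly:
\[
\zeta_k=\xi(Z_{-k-1}),
\qquad
\Phi_0(y)=y,
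\qquad
\Phi_{k+1}=\Phi_k\circ F_{\zeta_k},
\qquad k\ge0.
\]
Thus $\Phi_k$ sends the scaled iterate at time $-k$ to the one at time $0$. It depends only on $\zeta_0,\dots,\zeta_{k-1}$, and $\Lip(\Phi_k)\le r^k$.

\begin{proposition}[Backward representation of the invariant law]
\label{prop:backward}
There is a bounded random vector $Y$, measurable with respect to $(Z_k)_{k<0}$, such that
\begin{equation}
\norm{\Phi_k(y)-Y}\le r^k\left(\norm{y}+\frac{b}{m\sqrt\alpha}\right),
\qquad y\in\R^d,\ k\ge0.
\label{eq:backward}
\end{equation}
The law of $(Y,Z_0)$ is the only invariant law of the chain $(Y_k,Z_k)$.
\end{proposition}

Let $\varphi$ be the density of $\gamma$. To a Lipschitz function $g:\R^d\to\R$ we attach a number, a vector, and a symmetric matrix:
\[
u(g)=\int g\,\varphi\dd y,
\qquad
v(g)=-\int g\,\nabla\varphi\dd y,
\qquad
w(g)=\int g\,\nabla^2\varphi\dd y.
\]
The next statement is deterministic. It describes how one update changes these three quantities.

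\begin{proposition}[One-step expansion]
\label{prop:step}
If $\Lip(g)\le K$ and $\norm{s}\le b$, then $v(g)=O(K)$, $w(g)=O(K)$, and
\begin{align}
u(g\circ F_s)-u(g)&=\sqrt\alpha\,\ip{v(g)}{s}+\frac\alpha2\ip{w(g)}{ss^\top-\Sigma_M}+O(K\alpha^{3/2}),
\label{eq:u}\\
v(g\circ F_s)-v(g)&=\sqrt\alpha\,w(g)s+O(K\alpha),
\label{eq:v}\\
w(g\circ F_s)-w(g)&=O(K\sqrt\alpha).
\label{eq:w}
\end{align}
\end{proposition}

The dependence of the noise is handled by one standard inequality.

\begin{lemma}[Covariance bound]
\label{lem:cov}
Let $0\le i\le j$, and let $U$ and $V$ be bounded random elements of the same Euclidean space. If $U$ is a function of $\zeta_0,\dots,\zeta_i$, $V$ is a function of $\zeta_j,\zeta_{j+1},\dots$, and $\E V=0$, then
\[
|\E\ip{U}{V}|\le2C_Z\rho^{j-i}\norm{U}_\infty\norm{V}_\infty.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Steps 1--3 prove the three statements of Section~\ref{sec:tools}. Steps 4 and 5 combine them.

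\paragraph{Step 1: construct the invariant law (Proposition~\ref{prop:backward}).}
Since $F_s(0)=\sqrt\alpha\,s$, we have $\norm{\Phi_{k+1}(0)-\Phi_k(0)}\le b\sqrt\alpha\,r^k$. Hence $Y=\lim_k\Phi_k(0)$ exists and satisfies \eqref{eq:backward}. The same construction for the shifted chain $(Z_{k+1})$ produces $F_{\xi(Z_0)}(Y)$, so $(F_{\xi(Z_0)}(Y),Z_1)$ has the law of $(Y,Z_0)$. By the Markov property, $Z_1$ has conditional law $P(Z_0,\cdot)$ given $(Y,Z_0)$. Thus $\Law(Y,Z_0)$ is invariant.

Now let $(\tilde Y_k,\tilde Z_k)_{k\ge0}$ start from any invariant law $\mu$. By \eqref{eq:ergodic}, $\tilde Z_0\sim\pi$. Let $\hat Y_k$ be driven by the same path $(\tilde Z_k)$ from $\hat Y_0=0$. Then $\norm{\tilde Y_k-\hat Y_k}\le r^k\norm{\tilde Y_0}\to0$, and $(\hat Y_k,\tilde Z_k)$ has the law of $(\Phi_k(0),Z_0)$. Therefore $(\tilde Y_k,\tilde Z_k)$ converges in distribution to $(Y,Z_0)$, and $\mu=\Law(Y,Z_0)$.

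\paragraph{Step 2: expand one update (Proposition~\ref{prop:step}).}
The claims are homogeneous in $g$ and are unaffected by adding a constant to $g$. We may therefore take $K=1$ and $g(0)=0$, so that $|g(y)|\le\norm{y}$. For $0\le t\le1/(2L)$ and $\norm{a}\le b$, define
\[
\Psi(t,a)=\int g\bigl((I-tH)y+a\bigr)\varphi(y)\dd y=\int g(y)\,p_{t,a}(y)\dd y,
\]
where $p_{t,a}$ is the density of $\cN(a,S_t)$ and $S_t=(I-tH)\Sigma(I-tH)$. By \eqref{eq:Sigma-bounds} and $\frac12I\preceq I-tH\preceq I$, the matrix $S_t$, its inverse, and its $t$-derivatives are $O(1)$. Each derivative of $p_{t,a}(y)$ in $(t,a)$ of order at most three is thus $p_{t,a}(y)$ times a polynomial in $y$ of degree at most six with $O(1)$ coefficients. In particular, it is bounded by $Ce^{-\norm{y}^2/C}$. Differentiating under the last integral shows that \emph{all derivatives of $\Psi$ of order at most three are $O(1)$}.

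Because $p_{0,a}(y)=\varphi(y-a)$,
\begin{equation}
\nabla_a\Psi(0,a)=v\bigl(g(\cdot+a)\bigr),
\qquad
\nabla_a^2\Psi(0,a)=w\bigl(g(\cdot+a)\bigr).
\label{eq:Psi-a}
\end{equation}
Taking $a=0$ shows that $v(g)$ and $w(g)$ are $O(1)$. Gaussian densities satisfy the heat equation $\partial_tp_{t,a}=\frac12\ip{\dot S_t}{\nabla_a^2p_{t,a}}$, as one sees from the Fourier transform $\exp(\ii\ip{\omega}{a}-\frac12\omega^\top S_t\omega)$. Here $\dot S_0=-\Sigma_M$ by \eqref{eq:lyapunov}, so
\[
\partial_t\Psi(0,0)=-\tfrac12\ip{w(g)}{\Sigma_M}.
\]
Since $g$ is $1$-Lipschitz, \eqref{eq:F-affine} gives the first of the following estimates, and \eqref{eq:F-shift} and \eqref{eq:Psi-a} give the other two:
\begin{align*}
u(g\circ F_s)&=\Psi(\alpha,\sqrt\alpha\,s)+O(\alpha^{3/2}),\\
v(g\circ F_s)&=\nabla_a\Psi(0,\sqrt\alpha\,s)+O(\alpha),\\
w(g\circ F_s)&=\nabla_a^2\Psi(0,\sqrt\alpha\,s)+O(\alpha).
\end{align*}
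Taylor expansion of the right sides at $(0,0)$, to orders two, one, and zero, yields \eqref{eq:u}--\eqref{eq:w}.

\paragraph{Step 3: bound the covariances (Lemma~\ref{lem:cov}).}
The variable $U$ depends on the chain at times $\ge-i-1$, and $V$ depends on it at times $\le-j-1$. Let $q(z)=\E[U\mid Z_{-i-1}=z]$, chosen with $\norm{q}_\infty\le\norm{U}_\infty$. The Markov property and $\E V=0$ give
\[
\E\ip{U}{V}=\E\Bigl\langle P^{j-i}q(Z_{-j-1})-\int q\dd\pi,\;V\Bigr\rangle.
\]
By \eqref{eq:ergodic}, the first factor has norm at most $2C_Z\rho^{j-i}\norm{q}_\infty$.

\paragraph{Step 4: sum the increments of $u$ and $v$.}
Fix a $1$-Lipschitz function $h$ and set
\[
\delta=\E h(Y)-\int h\dd\gamma.
\]
By Proposition~\ref{prop:backward}, it remains to prove that $\delta=O(\sqrt\alpha)$. Let $u_k,v_k,w_k$ be the values of $u,v,w$ at the random function $h\circ\Phi_k$. They depend only on $\zeta_0,\dots,\zeta_{k-1}$ and are deterministic for $k=0$. Their increments are given by Proposition~\ref{prop:step}, applied on each noise path with $g=h\circ\Phi_k$, $K=r^k$, and $s=\zeta_k$.

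We have $u_0=\int h\dd\gamma$, and \eqref{eq:backward} shows that $u_k\to h(Y)$ uniformly over noise paths. Summing \eqref{eq:u} over $k$ therefore gives
\begin{equation}
\delta=\sqrt\alpha\sum_{k\ge0}\E\ip{v_k}{\zeta_k}
+\frac\alpha2\sum_{j\ge0}\E\ip{w_j}{\zeta_j\zeta_j^\top-\Sigma_M}+O(\sqrt\alpha).
\label{eq:sum-u}
\end{equation}
By \eqref{eq:v},
\[
v_k=v_0+\sum_{j<k}\bigl(\sqrt\alpha\,w_j\zeta_j+e_j\bigr),
\]
where $e_j=O(\alpha r^j)$ is a function of $\zeta_0,\dots,\zeta_j$. Since $\zeta_k$ is centered, $\E\ip{v_0}{\zeta_k}=0$. For $j<k$, Lemma~\ref{lem:cov} gives $\E\ip{e_j}{\zeta_k}=O(\alpha r^j\rho^{k-j})$, and these bounds sum to $O(1)$. It also gives $\E\ip{w_j\zeta_j}{\zeta_k}=O(r^j\rho^{k-j})$, so the order of summation is immaterial. Hence
\begin{equation}
\sum_{k\ge0}\E\ip{v_k}{\zeta_k}=\sqrt\alpha\sum_{j\ge0}\sum_{k>j}\E\ip{w_j}{\zeta_k\zeta_j^\top}+O(1).
\label{eq:sum-v}
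\end{equation}
As $w_j$ is symmetric, the definition \eqref{eq:long-run} reads
\[
\tfrac12\ip{w_j}{\Sigma_M}=\tfrac12\ip{w_j}{\Gamma_0}+\sum_{k>j}\ip{w_j}{\Gamma_{k-j}}.
\]
Substituting this identity and \eqref{eq:sum-v} into \eqref{eq:sum-u}, we obtain
\begin{equation}
|\delta|\le\alpha\sum_{0\le j\le k}\bigl|\E\ip{w_j}{\zeta_k\zeta_j^\top-\Gamma_{k-j}}\bigr|+C\sqrt\alpha.
\label{eq:centered}
\end{equation}

\paragraph{Step 5: sum the increments of $w$.}
By \eqref{eq:w}, $w_j=w_0+\sum_{i<j}\Delta_i$, where $\Delta_i=O(\sqrt\alpha\,r^i)$ is a function of $\zeta_0,\dots,\zeta_i$. Since $\E[\zeta_k\zeta_j^\top]=\Gamma_{k-j}$ for $j\le k$, the deterministic matrix $w_0$ contributes nothing to \eqref{eq:centered}. For the same reason, when $i<j\le k$,
\[
\E\ip{\Delta_i}{\zeta_k\zeta_j^\top-\Gamma_{k-j}}
=\E\ip{(\Delta_i-\E\Delta_i)\zeta_j}{\zeta_k}.
\]
Lemma~\ref{lem:cov} applies to the left side with gap $j-i$ and to the right side with gap $k-j$. The common value is therefore $O(\sqrt\alpha\,r^i\rho^n)$, where $n=\max\{j-i,k-j\}\ge1$. For given $i$ and $n$ there are $2n$ such pairs $(j,k)$. Consequently,
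\[
|\delta|\le C\alpha^{3/2}\sum_{i\ge0}r^i\sum_{n\ge1}n\rho^n+C\sqrt\alpha\le C\sqrt\alpha.
\]
The constant does not depend on $h$, so \eqref{eq:main} follows. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}[Noise that is not Markov]
\label{rem:mixing}
Let $(Z_k)_{k\in\mathbb Z}$ be any strictly stationary sequence, with marginal $\pi$ and strong mixing coefficients
\[
a_n=\sup\bigl\{|\Pp(A\cap B)-\Pp(A)\Pp(B)|:A\in\sigma(Z_k:k\le0),\ B\in\sigma(Z_k:k\ge n)\bigr\}.
\]
Keep \eqref{eq:f-ass} and \eqref{eq:xi-ass}, and replace \eqref{eq:ergodic} by $\sum_nna_n<\infty$. The stationary iterate $Y=\lim_k\Phi_k(0)$ still satisfies $W_1(\Law(Y),\gamma)\le C\sqrt\alpha$, with $C$ depending on $\sum_nna_n$ in place of $C_Z$ and $\rho$. Indeed, \eqref{eq:backward} and Proposition~\ref{prop:step} hold on every noise path. Ibragimov's inequality \cite{Ibragimov} states that $|\operatorname{Cov}(U,V)|\le4a_n\norm{U}_\infty\norm{V}_\infty$ for real $U$ and $V$ measurable with respect to the two $\sigma$-fields above. Applied entrywise, it replaces Lemma~\ref{lem:cov}, and Steps 4 and 5 hold with $a_n$ in place of $\rho^n$. The same mixing condition appears in \cite{DR} for partial sums of bounded real variables.
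\end{remark}

\begin{thebibliography}{99}

\bibitem{Braverman}
A.~Braverman.
The prelimit generator comparison approach of Stein's method.
arXiv:2102.12027, 2021.

\bibitem{CMM}
Z.~Chen, S.~Mou, and S.~T. Maguluri.
Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(1), 2022.

\bibitem{CBJ}
X.~Cheng, P.~L. Bartlett, and M.~I. Jordan.
Quantitative weak convergence for discrete stochastic processes.
arXiv:1902.00832, 2019.

\bibitem{DR}
J.~Dedecker and E.~Rio.
On mean central limit theorems for stationary sequences.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 44(4):693--726, 2008.

\bibitem{DF}
P.~Diaconis and D.~Freedman.
Iterated random functions.
\emph{SIAM Review}, 41(1):45--76, 1999.

\bibitem{Ibragimov}
I.~A. Ibragimov.
Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.}, 7(4):349--382, 1962.

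\bibitem{Pene}
F.~P\`ene.
Rate of convergence in the multidimensional central limit theorem for stationary processes. Application to the Knudsen gas and to the Sinai billiard.
\emph{Ann. Appl. Probab.}, 15(4):2331--2392, 2005.

\bibitem{Pflug}
G.~Ch. Pflug.
Stochastic minimization with constant step-size: Asymptotic laws.
\emph{SIAM J. Control Optim.}, 24(4):655--666, 1986.

\bibitem{Rio}
E.~Rio.
Sur le th\'eor\`eme de Berry--Esseen pour les suites faiblement d\'ependantes.
\emph{Probab. Theory Related Fields}, 104:255--282, 1996.

\bibitem{Seo}
J.~Seo.
Sharp stationary Gaussian approximation for constant-stepsize SGD.
arXiv:2609.39144, 2026.

\bibitem{Wang}
Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang, and S.~T. Maguluri.
Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds.
arXiv:2602.13960, 2026.

\bibitem{Zhai}
A.~Zhai.
A high-dimensional CLT in $W_2$ distance with near optimal convergence rate.
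\emph{Probab. Theory Related Fields}, 170:821--845, 2018.

\bibitem{ZXclt}
Y.~Zhang and Q.~Xie.
Wasserstein-$p$ central limit theorem rates: From local dependence to Markov chains.
arXiv:2601.08184, 2026.

\bibitem{ZXmart}
Y.~Zhang and Q.~Xie.
Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation.
arXiv:2609.09480, 2026.

\bibitem{ZXsteady}
Y.~Zhang and Q.~Xie.
Steady-state convergence of stochastic approximation.
arXiv:2609.14922, 2026.

\end{thebibliography}

\appendix

\section{Connections with the existing proofs}
\label{app:comparison}
The proof in \cite{Seo} establishes a Gaussian approximation over a block of about $1/\alpha$ updates and transfers it to equilibrium by contracting the joint chain. The table lists its components and what takes their place here.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.52\textwidth}p{0.39\textwidth}}
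\hline
In \cite{Seo} & Here\\
\hline
Auxiliary linear recursion, its moment bound, and comparison with SGD & The pointwise bounds \eqref{eq:F-shift}--\eqref{eq:F-affine}\\
Gaussian smoothing, Lindeberg hybrids, and a perturbation bound for Gaussian covariances & Taylor's formula for $\Psi$\\
Two Poisson equations, a martingale decomposition, and two summations by parts & Lemma~\ref{lem:cov}, as used in Steps 4 and 5\\
Coalescent coupling, a metric on $\R^d\times\Zspace$, block contraction, and stationary transfer & $\Lip(\Phi_k)\le r^k$\\
\hline
\end{tabular}
\end{center}
The first and last savings come from adding each update at the beginning of the time interval. The new update then acts on a point with law exactly $\gamma$, so we need no moment estimate for the iterates that is uniform in $\alpha$. All later updates are absorbed into the test function, about which we only need a Lipschitz bound.

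Seo notes that the block estimate can also be deduced from the Markov chain CLT in \cite[Theorem~3]{ZXclt}. That route keeps the linearization and the joint contraction, and the CLT itself rests on Stein's method, Nummelin splitting, and maximal couplings.

Zhang and Xie \cite{ZXsteady} reduce their recursion to one with additive noise, then to one with linear drift, and finally prove a $W_2$ Gaussian approximation for the linear recursion. Their related bounds for weighted martingale sums \cite{ZXmart} use a Poisson equation, score estimates along the Ornstein--Uhlenbeck flow, and Stein couplings. These results concern stronger metrics and more general recursions than Theorem~\ref{thm:main}, and we do not recover them.

The bound of \cite{Wang} comes from Stein's method for the Ornstein--Uhlenbeck generator. When $d\ge2$, the Stein solution for a Lipschitz test function need not have a Lipschitz Hessian, which is the usual source of the logarithm (see \cite[Section~1.1]{ZXclt}). In Step 2 the smoothing covariance $S_t$ is bounded below, so this loss does not occur.

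\section{A short derivation of the lower bound}
\label{app:lower}
We prove Theorem~\ref{thm:lower}. The example, the test function, and the idea of tracking the characteristic function together with one sign are taken from \cite{Seo}. We shorten the calculation by using stationarity and the upper bound.

Write $\xi(Z_k)=\eta_k\sigma_k$, where $\sigma_k=(3-\eta_{k-1})/2$ and $\sigma_k^2=(5-3\eta_{k-1})/2$. The noise is uniform on $\{\pm1,\pm2\}$. It is uncorrelated because $\eta_k$ is centered and independent of the earlier signs. Thus $\Sigma_M=5/2$ and $\Sigma=5/4$. Since $P^2(z,\cdot)=\pi$ for every $z$, all the assumptions hold, with $m=L=1$ and $r=1-\alpha$.

The variable $Y$ of Proposition~\ref{prop:backward} has the law of $X_\alpha/\sqrt\alpha$ and is a function of $(\eta_k)_{k<0}$. By stationarity, $(rY+\sqrt\alpha\,\eta_0\sigma_0,\eta_0)$ has the law of $(Y,\eta_{-1})$. Define
\[
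\phi(t)=\E e^{\ii tY},
\qquad
\chi(t)=\E[\eta_{-1}e^{\ii tY}].
\]
Averaging over $\eta_0$ gives, uniformly for $0\le t\le1$,
\begin{align}
\phi(t)&=\E\bigl[e^{\ii rtY}\cos(\sqrt\alpha\,t\sigma_0)\bigr]
=\bigl(1-\tfrac54\alpha t^2\bigr)\phi(rt)+\tfrac34\alpha t^2\chi(rt)+O(\alpha^2t^4),
\label{eq:phi}\\
\chi(t)&=\ii\,\E\bigl[e^{\ii rtY}\sin(\sqrt\alpha\,t\sigma_0)\bigr]
=\tfrac{\ii}2\sqrt\alpha\,t\bigl(3\phi(rt)-\chi(rt)\bigr)+O(\alpha^{3/2}).
\label{eq:chi}
\end{align}
Equation \eqref{eq:chi} shows that $\chi(t)=O(\sqrt\alpha)$, and Theorem~\ref{thm:main} gives $\phi(t)=e^{-5t^2/8}+O(\sqrt\alpha)$. Inserting both estimates into \eqref{eq:chi} at the point $rt$ yields
\[
\chi(rt)=\tfrac{3\ii}2\sqrt\alpha\,t\,e^{-5t^2/8}+O(\alpha).
\]
Put $\theta(t)=e^{5t^2/8}\phi(t)$. Since $e^{5t^2/8}(1-\frac54\alpha t^2)=e^{5r^2t^2/8}+O(\alpha^2t^2)$, multiplying \eqref{eq:phi} by $e^{5t^2/8}$ gives
\[
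\theta(t)-\theta(rt)=\tfrac{9\ii}8\alpha^{3/2}t^3+O(\alpha^2t^2).
\]
Sum this over $t=1,r,r^2,\dots$. As $\theta$ is continuous and $\theta(0)=1$,
\[
\theta(1)=1+\frac{9\ii}8\,\frac{\alpha^{3/2}}{1-r^3}+O(\alpha)=1+\frac{3\ii}8\sqrt\alpha+O(\alpha).
\]
Taking imaginary parts, we find $\E\sin Y=\frac38e^{-5/8}\sqrt\alpha+O(\alpha)$. The sine function is $1$-Lipschitz and has mean zero under $\gamma$, so $W_1(\Law(Y),\gamma)\ge|\E\sin Y|$. This proves Theorem~\ref{thm:lower}.\qed

\end{document}
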